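# The sharp distortion of trimmed face-splitting measurements on low-rank tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Face-splitting (row-wise Kronecker) random matrices are cheap to store, but they distort the norms of low-rank tensors. Suryanarayanan and Rebrova showed that the norms are restored if one discards sufficiently many of the largest measurements of each tensor. We determine the resulting distortion for every number of discarded measurements, from none to half, and for all CP and HOSVD ranks up to the mode dimension. The upper bound holds for sub-Gaussian entries. For Gaussian entries it is sharp up to a factor depending only on the tensor order.

In particular, the number of measurements can be proportional to the number of parameters, and we find how many rows must be trimmed at every compression level. From order four on, the answer differs polynomially between CP and HOSVD models of the same size.

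## 1. Introduction

A tensor with $d$ modes of dimension $n$ has $n^d$ entries. If its CP or HOSVD rank is $r$, it depends on only about $D$ parameters, where $D=nr$ or $D=\max\{nr,r^d\}$, respectively. An unstructured sub-Gaussian matrix with roughly $D$ rows preserves the norms of all such tensors [16, 21]. This restricted isometry property (RIP) underlies the analysis of iterative recovery methods.

An unstructured matrix takes more memory than the tensor it compresses. A face-splitting matrix, whose rows are Kronecker products of $d$ vectors, needs only $dn$ numbers per row. However, its rows are themselves rank-one tensors, and this destroys the RIP [5, 17].

Suryanarayanan and Rebrova [17] proposed to discard, for each tensor, its $k$ largest measurements. For fixed $d$, their main theorem gives distortion $\delta$ with $m\gtrsim\delta^{-2}D\ln(n/\delta)$ rows and $k\asymp D\ln(n/\delta)$. It also shows that $k=0$ fails when $m<n^{d(1-\alpha)}$. Two questions remain: *(1) Is the logarithmic factor needed? (2) What happens between these two values of $k$, and how little trimming is enough?*

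We answer both questions.

- *The distortion at every trimming level.* We prove one upper bound, valid simultaneously for all $k\le m/2$. It removes the logarithm, and it often permits $k$ to be polynomially smaller than $D$.
- *Matching obstructions.* For Gaussian entries, every term of the bound is attained, including its logarithms.

Removing the logarithm uses established empirical process methods. The main new work concerns the range $k\ll D$.

### 1.1. Paper structure and roadmap

Section 2 collects notation, earlier results and tools. Section 3 states the main theorem, which reads as follows.

**Theorem 1** (Theorem 2, informal version). *Let $q=1$ for CP rank and $q=\lfloor d/2\rfloor$ for HOSVD rank. After $k$ of $m\ge D$ Gaussian face-splitting measurements are trimmed, the worst distortion over tensors of rank $r\le n$ has order*
$$
\sqrt{\frac Dm}+\frac km\ln^d\frac{em}k+\frac nm\Big(\frac{nr}{k+r}\Big)^{d-1}+\frac{nr}m\Big(\frac{nr}{k+r}\Big)^{q-1}\ln^{d-2q}\frac{em}{k+r}.
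$$
*The upper bound holds for all sub-Gaussian entries.*

Section 3 also proves the lower bound, and reduces the upper bound to an estimate for the largest measurements. That estimate is proved in Section 4. Section 5 lists open questions.

## 2. Preliminaries and Related Work

Throughout, $d,n\ge2$. The vectors $a_{ji}\in\mathbb R^n$, $j\in[d]$, $i\in[m]$, have i.i.d. entries with mean zero, variance one and sub-Gaussian norm at most $\kappa$. The rows are $a_i=a_{1i}\otimes\dots\otimes a_{di}$. We write $a$ for a generic row and $g$ for its standard Gaussian counterpart.

Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $\kappa$. Constants denoted $C_0$ depend only on $\kappa$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and put
$$L_s=\ln(em/s),\qquad \tau_s=nr/s\qquad(0<s\le m),$$
with $kL_k^d=0$ for $k=0$. The function $sL_s$ is increasing. For any constant $C$,
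$$sL_s^C\lesssim\sqrt{sm},\qquad \sum_{M\le N}L_M^d\lesssim NL_N^d.\tag{1}$$

### 2.1. Tensor preliminaries

*Unfoldings.* For a set $B$ of modes, $x_{(B)}$ is the unfolding of $x$ with rows indexed by $B$. Put
$$\Gamma_B(x)=x_{(B)}x_{(B)}^T,\qquad \|x\|_B=\|x_{(B)}\|_{op}.$$
Then $\|x\|_B=\|x\|_{B^c}$ and $\|x\|_\emptyset=\|x\|$. Partial traces satisfy $\operatorname{tr}_{B'}\Gamma_B=\Gamma_{B\setminus B'}$. An orthogonal projection acting on modes outside $B$ decreases $\Gamma_B$ in the semidefinite order.

*Contractions.* For a set $H$ of modes and vectors $u_j$, $j\in H$, put $u_H=\bigotimes_{j\in H}u_j$. The contraction $x[u_H]$ is a tensor in the remaining modes. We abbreviate the modewise product $\gamma\times_1U_1\cdots\times_dU_d$ to $\gamma\times U$.

*Partition norms.* For a partition $\mathcal P$ of the modes, $\|x\|_{\mathcal P}$ is the supremum of $\langle x,\bigotimes_{B\in\mathcal P}v^B\rangle$ over unit tensors $v^B$ in the modes $B$. For $B\in\mathcal P$ we have $\|x\|_{\mathcal P}\le\|x\|_B\le\|x\|$.

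*Ranks.* The mode ranks of $x$ are the ranks of the matrices $x_{(j)}$. The set $\mathcal T$ consists of the tensors with $\|x\|\le1$ in one of two models:

| Model | Condition | $D$ | $q$ |
|---|---|---|---|
| CP | a sum of $r$ rank-one tensors | $nr$ | $1$ |
| HOSVD | all mode ranks at most $r$ | $\max\{nr,r^d\}$ | $\lfloor d/2\rfloor$ |

The models coincide for $d=2$. Let $\mathcal T_\rho\subseteq\mathcal T$ consist of the tensors with all mode ranks at most $\rho$. Modewise orthogonal projections increase none of these ranks and none of the norms $\|\cdot\|_B$.

### 2.2. Trimmed RIP and earlier guarantees

Let $y(x)=(\langle a_i,x\rangle)_{i\le m}$. We write $y_1^*\ge y_2^*\ge\cdots$ for the rearranged absolute values of $y$, followed by zeros.

**Definition 2.1** (Trimmed isometry constant).
$$\delta_k=\sup_{x\in\mathcal T,\ \|x\|=1}\Big|\frac1{m-k}\sum_{i>k}y_i^*(x)^2-1\Big|.$$

This is the quantity bounded in [17], where a scalar trimmed-mean estimate is combined with a fine net.

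Without trimming, face-splitting matrices embed finite sets [1] and fixed subspaces [3], and they have good one-sided bounds on fixed subspaces [6]. These results do not allow the subspace to depend on the rows. For a fixed subspace, see also Tikhomirov's theorem on heavy-tailed sample covariance matrices [18].

Uniform bounds for trimmed means appear in [13, 14, 15]. Proposition 2 below follows Mendelson's method of ratio estimates [13], with a VC bound of the kind used for tensors in [9]. That method needs $k\gtrsim D$.

### 2.3. Probabilistic tools

Let $p\ge2$, $h=|H|$, and let $\alpha$ be a seminorm. Symmetrization and the comparison principle [11, Chapter 4], applied one mode at a time, give
$$\|\alpha(x[a_H])\|_{L^p}\lesssim\|\alpha(x[g_H])\|_{L^p}.\tag{2}$$
The generalized Khintchine inequality [1] and Latała's theorem [10] give, respectively,
$$\|\langle a,x\rangle\|_{L^p}\le(C_0p)^{d/2}\|x\|,\qquad \|\langle a,x\rangle\|_{L^p}\lesssim\sum_{\mathcal P}p^{|\mathcal P|/2}\|x\|_{\mathcal P}.\tag{3}$$
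Iterated Gaussian concentration gives the inequality of Borell and Arcones–Giné [2]:
$$\|\alpha(x[g_H])\|_{L^p}\lesssim\sum_{J\subseteq H}p^{|J|/2}\,\mathbb E\sup_{\|u_j\|\le1}\alpha(x[u_J\otimes g_{H\setminus J}]).\tag{4}$$
In particular, for a matrix $X$,
$$\big\|\,\|Xa_H\|\,\big\|_{L^p}\lesssim p^{(h-1)/2}\|X\|+p^{h/2}\|X\|_{op}.\tag{5}$$
If $x$ has mode ranks at most $\rho$ and $t\notin B$, the bound for Gaussian matrix series [19] reads
$$\big\|\,\|x[g_t]\|_B\big\|_{L^p}\lesssim\sqrt{p+\ln(e\rho)}\,\max\{\|x\|_B,\|x\|_{B\cup\{t\}}\}.\tag{6}$$

We also use three facts about VC classes, all with absolute constants.

- **(V1)** If $\phi(\vartheta,z)$ is a polynomial of degree at most $l$ in $\vartheta\in\mathbb R^E$ for each $z$, the sets $\{z:\phi(\vartheta,z)>0\}$ have VC dimension $O(E\ln(l+1))$. This follows from Warren's theorem [7].
- **(V2)** A class of VC dimension at most $V$ has $\varepsilon$-packing numbers at most $(e/\varepsilon)^{O(V)}$ in $L^1$ of any probability measure [4, Chapter 13].
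- **(V3)** Suppose its sets have probability at most $\pi$, and $t\ge V\ln(e/\pi)$. With probability at least $1-e^{-t}$, their empirical frequencies on $m$ samples are all within $O(\sqrt{\pi t/m}+t/m)$ of their probabilities [4, Chapters 12–13].

A *polynomial cone with $E$ parameters* is a set that is closed under scalar multiplication and is the image of a polynomial map of degree at most $2d+1$ in at most $E$ variables.

**Lemma 1.** *Every subset of the unit ball of such a cone has an $\varepsilon$-net of log-cardinality $\lesssim E\ln(e/\varepsilon)$.*

*Proof.* For unit vectors $x,x'$, the halfspaces $\{\langle\cdot,x\rangle>0\}$ and $\{\langle\cdot,x'\rangle>0\}$ differ on a set of Gaussian measure at least $\|x-x'\|/4$. Thus (V1) and (V2) bound the packing numbers of the unit vectors in the cone. Discretize the radius, and move the net points into the given subset. ∎

**Lemma 2.** *Consider at most $e^E$ nonnegative functions $f$ of a row. Let $0<s\le m$ and $p=2(E/s+L_s)$. With probability at least $1-e^{-E-s}$, for each $f$, fewer than $s$ rows satisfy $f(a_i)>e\|f\|_{L^p}$. The same holds if each $f$ is determined by the rows in a fixed index set and only the other rows are counted.*

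*Proof.* By Markov's inequality, the failure probability for one function is at most $\binom m{\lceil s\rceil}e^{-p\lceil s\rceil}\le e^{-(p-L_s)s}$. Take a union bound. For the last claim, first condition on the determining rows. ∎

## 3. Face-splitting sketching at every level of trimming

**Theorem 2.** *Let $1\le r\le n$ and $m\ge D$. For $0\le k\le m/2$, put $s=k+r$ and*
$$\Delta_k=\sqrt{\frac Dm}+\frac{kL_k^d}m+\frac{n\tau_s^{d-1}}m+\frac{nr\,\tau_s^{q-1}L_s^{d-2q}}m.$$

*(a) With probability at least $1-Ce^{-cn}$, we have $\delta_k\le C\Delta_k$ for all $k\le m/2$.*

*(b) For Gaussian entries, $\mathbb P(\delta_k\ge c\Delta_k)\ge c$ for every $k\le m/2$.*

**Remark 1.** Here are some consequences for Gaussian entries. In the last three, the target distortion is a small constant.

- **No trimming.** We have $\Delta_0\asymp\sqrt{D/m}+n^d/m$.
- **Matrices.** For $d=2$ and $m\asymp nr$, it suffices to trim $O(n)$ rows, a fraction $O(1/r)$.
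- **Optimal compression.** For CP rank, $d\ge3$ and $m\asymp nr$, the last term forces $k+r\gtrsim m$.
- **CP versus HOSVD.** Take $d=4$, $r=n^{1/3}$ and $m\asymp nr\ln^2n$. Both models have $D=nr$. The least sufficient $k$ has order $n(r/\ln n)^{2/3}$ for CP rank and $nr/\ln^2n$ for HOSVD rank.

### 3.1. Failure of the RIP under insufficient trimming

The last two terms of $\Delta_k$ come from tensors adapted to many rows at once.

**Proposition 1.** *Let $r\le n$, $m\ge D$, and let $s\ge r$ be an integer with $\tau_s\ge C$.*

*(a) With probability at least $1-Ce^{-cn}$, some unit $x\in\mathcal T$ has $y^*_{2s}(x)^2\gtrsim\tau_s^d/r$.*

*(b) For Gaussian entries, with probability at least $1/2$, some unit $x\in\mathcal T$ has $y^*_{2s}(x)^2\gtrsim\tau_s^qL_s^{d-2q}$.*

*Proof.* (a) Fix $r$ disjoint groups of $N=\lceil8s/r\rceil\le9n/\tau_s$ rows. With the stated probability, each of the $dr$ corresponding $N\times n$ factor matrices has least singular value at least $\sqrt n/2$ [20, Chapter 4]. Hence there are unit vectors $u_{jl}$ with $\langle a_{ji},u_{jl}\rangle\ge\frac12\sqrt{n/N}$ for all $i$ in group $l$.

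Put $x=r^{-1/2}\sum_l\varepsilon_l\bigotimes_ju_{jl}$ with independent random signs. Each selected row has $y_i(x)^2\gtrsim\tau_s^d/r$ with probability at least $1/2$. So a quarter of them do so with probability at least $1/3$. Since $\mathbb P(\|x\|>2)\le1/4$, some choice of signs works after normalization.

(b) Fix a small $\varepsilon=\varepsilon(d)$ and put $h=d-2q$. Form $N=4s$ groups of $\lfloor m/N\rfloor$ rows. In each group, select the row maximizing $\prod_{j\le h}\langle a_{ji},e_1\rangle^2$. By the Gaussian tail lower bound, this maximum is at least $c_\varepsilon L_s^h$ with probability $1-\varepsilon$. The other $2q$ factors of the selected rows remain independent Gaussians.

Group these $2q$ modes into pairs. For a pair $(j,j')$, let $v_i=a_{ji}\otimes Pa_{j'i}$, where $P$ projects onto the first $r$ coordinates. Let $X$ be the sum of the $v_i$ over the selected rows. It has rank at most $r$, and
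$$\mathbb E\|X\|^2=Nnr,\qquad \langle a_{ji}\otimes a_{j'i},X\rangle=\|v_i\|^2+\xi_i,\qquad \mathbb E\xi_i^2\le4(nr)^2/\tau_s.$$
Also $\|v_i\|^2\ge c_\varepsilon nr$ with probability $1-\varepsilon$.

For large $\tau_s$, Markov's inequality now gives the following with probability at least $1/2$. All $q$ matrices satisfy $\|X\|^2\lesssim Nnr$. Moreover, half of the selected rows satisfy both the bound $c_\varepsilon L_s^h$ and all $q$ bounds $\langle a_{ji}\otimes a_{j'i},X\rangle\gtrsim nr$. Take the tensor product of $e_1^{\otimes h}$ and the $q$ matrices $X/\|X\|$. ∎

### 3.2. Uniform geometry preservation

We first treat generous trimming. Here $r$ is arbitrary and the dependence on $d$ is explicit.

**Proposition 2.** *Let $V\ge C_0d^2D$ and $k_0=\lceil C_0V\ln(e+m/V)\rceil$. With probability at least $1-e^{-V}$, all unit $x\in\mathcal T$ satisfy*
$$\frac1m\sum_{i>k}y_i^*(x)^2\ \ge\ 1-C_0^d\Big(\sqrt{V/m}+\min\{kL_k^d/m,\ (k/m)^{2/3}\}\Big)\quad(k\le m),$$
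$$\frac1m\sum_{i>k}y_i^*(x)^2\ \le\ 1+C_0^d\sqrt{V/m}\quad(k\ge k_0).$$
*In particular, $m\ge C_0^d\delta^{-2}(D+\ln(1/\eta))$ rows suffice for $\delta_k\le\delta$ with probability $1-\eta$, for a suitable $k$.*

*Proof.* We may assume $V\le m$. By (V1), the sets $\{a:\langle a,x\rangle^2>t\}$ have VC dimension at most $V$. Let $P(t)$ and $P_m(t)$ be their probabilities and empirical frequencies. Apply (V3) with $\pi=e^{-j}$ and deviation parameter $2V(j+1)$, for $0\le j\le\ln(m/V)$. Uniformly in $x$ and $t$, this gives
$$|P_m(t)-P(t)|\le C_0P(t)^{2/5}\sqrt{V/m}+k_0/m.$$
We insert this estimate into the identity
$$\frac1m\sum_{i>k}y_i^{*2}=\int_0^\infty(P_m(t)-k/m)_+\,dt.$$
We have $\int P=1$, and (3) with $p=6$ gives $\int P^{2/5}\le C_0^d$. The upper bound follows.

The lower bound loses in addition $\int\min\{P,k/m\}+\int\min\{P,k_0/m\}$. By Hölder's inequality,
$$\int\min\{P,\pi\}\le\pi^{1-1/p}\|\langle a,x\rangle^2\|_{L^p}.$$
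Use (3), with $p=3$ or $p=\ln(e/\pi)$ here, and note that $(k_0/m)^{2/3}\le C_0\sqrt{V/m}$. For the last assertion take $k=k_0$. ∎

It remains to control the measurements ranked between $k$ and $k_0$. For real $s>0$ and integer $N\ge1$, put
$$[y]_{s,N}=\Big(\sum_{\lceil s\rceil\le i<\lceil s\rceil+N}y_i^{*2}\Big)^{1/2}=\min_{|J|<s}\ \max_{|I|\le N,\ I\cap J=\emptyset}\|y_I\|.$$
These two expressions give
$$\Big[\sum_ty^{(t)}\Big]_{\sum s_t,N}\le\sum_t[y^{(t)}]_{s_t,N},\qquad [y]_{s,N}\le[y]_{s,N'}+[y]_{N',N}.\tag{7}$$
Define
$$\Psi(s)=\sqrt{Dm}+\tau_s^d+s\tau_s^d/r+s\tau_s^qL_s^{d-2q}.$$
This function is nonincreasing, and $\Psi(s/t)\le t^d\Psi(s)$ for $t\ge1$.

**Theorem 3.** *Let $r\le n$ and $m\ge D$. With probability at least $1-Ce^{-cn}$, for all $x\in\mathcal T$, $0<s\le m$ and $N\le m$,*
$$[y(x)]_{s,N}^2\lesssim\min\{n^d,\Psi(s)\}+NL_N^d.$$

We prove this in Section 4, and now deduce the main theorem.

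*Proof of Theorem 2(a).* Apply Proposition 2 with $V=C_0d^2D$, and let $N=\min\{k_0,m\}$. Then $NL_N^d\lesssim DL_D^{d+1}\lesssim\sqrt{Dm}$, and
$$\frac1m\sum_{i>k}y_i^{*2}\le1+C\sqrt{D/m}+\frac1m[y]_{k+1,N}^2.$$
If $k+1\ge r$, then $\Psi(k+1)\lesssim m\Delta_k$. Otherwise $n^d\lesssim m\Delta_k$. So Theorem 3 bounds the upper deviation, and Proposition 2 bounds the lower one. Replacing $1/m$ by $1/(m-k)$ at most doubles the error and adds $2k/m$. ∎

*Proof of Theorem 2(b).* Call the four terms of $\Delta_k$ by the names $A_1,\dots,A_4$.

*The first term.* The model contains a coordinate subspace of dimension $D$, namely $\mathbb R^n\otimes\mathbb R^r\otimes e_1^{\otimes(d-2)}$ or $(\mathbb R^r)^{\otimes d}$. Let $\bar a_i$ be the projections of the rows onto it. Put $Z_i=\bar a_i\bar a_i^T-I$ and $W=m^{-1}\sum_iZ_i$. By (3), $\mathbb EZ_i^2\preceq CD\,I$ and $\mathbb E\operatorname{tr}Z_i^4\lesssim D^4$. Expanding the powers of $W$ and using $\operatorname{tr}(Z_1Z_2)^2\le\operatorname{tr}Z_1^2Z_2^2$, we find that a uniformly chosen eigenvalue $\xi$ of $W$ satisfies
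$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\ge(D-1)/m,\qquad\mathbb E\xi^4\lesssim(D/m)^2.$$
Thus $\mathbb E\xi_-=\mathbb E|\xi|/2\gtrsim A_1$. By the Paley–Zygmund inequality, $\lambda_{\min}(W)\le-cA_1$ with probability at least $c$. Trimming only lowers an average, so $\delta_k\ge cA_1$ on this event.

*The second term.* Suppose $A_2\ge A_1$. Let $Y_i=y_i(e_1^{\otimes d})^2$ and
$$Z=1-\frac1{m-k}\sum_{i>k}Y_i^*=\frac{(m-\sum_iY_i)+(\sum_{i\le k}Y_i^*-k)}{m-k}.$$
Taking maxima over $k$ groups of $\lfloor m/k\rfloor\ge2$ rows gives $\mathbb EZ\gtrsim A_2$. Bounding the average of the top $k$ values by their $p$-th power mean, with $p=2L_k$, gives $\|Z\|_{L^2}\lesssim m^{-1/2}+A_2\lesssim A_2$. Apply Paley–Zygmund to $Z_+$.

*The remaining terms.* We may now assume $A_3+A_4\ge C'(A_1+A_2)$, with $C'$ as large as we wish. Since $n+sL_s^d\lesssim m(A_1+A_2)$, this forces $\tau_s$, and hence $n$, to be large. Proposition 1 bounds the measurements ranked in $(k,2s]$ from below, and Proposition 2 bounds the rest. With probability at least $1/4$, we get $\delta_k\ge c(A_3+A_4)-C(A_1+A_2)\gtrsim\Delta_k$. ∎

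## 4. Analysis of the largest measurements

In this section $r\le n$ and $m\ge D$. All decompositions are chosen measurably.

A union bound over $e^{nr}$ tensors gives only $y_s^{*2}\lesssim(\tau_s+L_s)^d$. This estimate is wasteful: tensors with such heavy tails have large singular values, and their leading singular spaces have few parameters. We therefore split the modes into low-rank parts and parts with small operator norm, and treat them separately.

For $1\le\rho\le r$, let $N_\rho$ be the least positive integer $N$ with $NL_N\ge n\rho$. Then $N_\rho\le n\rho$, and $N_\rho L_{N_\rho}\le2n\rho$ whenever $N_\rho\ge2$. By (1),
$$N_\rho L_{N_\rho}^d\lesssim(\rho/r)^{1/2}\sqrt{Dm}.\tag{8}$$

### 4.1. Coarse bounds

**Lemma 3.** *Let $\mathcal X$ be a set of matrices in a polynomial cone with $E$ parameters, with $\|X\|\le1$ and $\|X\|_{op}\le\omega$ on $\mathcal X$. With probability at least $1-Ce^{-E}$, for all $X\in\mathcal X$ and $0<s\le m$, fewer than $s$ rows violate*
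$$\|Xa_H\|^2\lesssim p^{h-1}+\omega p^h,\qquad p=E/s+L_s.$$

*Proof.* It suffices to treat integer $s$. Using the nets of Lemma 1 at scales $2^{-t}$, write $X=\sum_{t\ge1}X_t$. Here $X_t$ takes at most $e^{CtE}$ values, $\|X_t\|\lesssim2^{-t}$, and $\|X_t\|_{op}^2\lesssim\omega2^{-t}$.

Apply Lemma 2 at level $t$, with entropy $Ct(E+s)$ and with $s/(2t^2)$ in place of $s$. The moment order is $O(t^3p)$. Sum the bounds (5) over $t$, and the failure probabilities over $t$ and $s$. ∎

For HOSVD rank, a net over the cores would be too large. We replace it by a multiscale version of the greedy construction of maximum-margin coresets [8]. Let
$$\mathcal Z_M=\{\zeta\in\mathbb Z^m:\|\zeta\|^2\le4m,\ |\operatorname{supp}\zeta|\le M\}.$$
Since $\|\zeta\|_1\le4m$, we have $|\mathcal Z_M|\le\binom mM2^M\binom{4m+M}M\le e^{CML_M}$.

**Lemma 4.** *Let $\mathcal K\ni0$ be a compact convex subset of a Euclidean unit ball, and let $\|v_i\|\le R$ for $i\le m$. Let $\gamma_\zeta$ be the point of least norm in*
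$$\{\gamma\in\mathcal K:\ \zeta_i\langle v_i,\gamma\rangle\ge\zeta_i^2R/\sqrt m\ \text{ for all }i\},$$
*or zero if this set is empty. Given $\gamma\in\mathcal K$, put $y_i=\langle v_i,\gamma\rangle$. There is a set $J$ with $\|y_J\|\le3R$ and the following property. For each $M\le m$, some $\zeta\in\mathcal Z_M$ supported in $J$ satisfies*
$$|y_i|\le2|\langle v_i,\gamma_\zeta\rangle|+R/\sqrt m$$
*on the $M$ largest coordinates of $y$ in absolute value.*

Note that $\gamma_\zeta$ depends only on the vectors indexed by $\operatorname{supp}\zeta$.

*Proof.* Order the indices by decreasing $|y_i|$. Round $y_i\sqrt m/R$ toward zero to an integer $\xi_i$. Start with $J=\emptyset$ and keep $\zeta=\xi1_J$, so that $\gamma$ is always feasible. While some index has $|\langle v_i,\gamma_\zeta\rangle|<|\xi_i|R/(2\sqrt m)$, add the first such index to $J$.

Adding $i$ moves $\gamma_\zeta$ by at least $|\xi_i|/(2\sqrt m)$. The feasible sets are convex and nested, so $\|\gamma_\zeta\|^2$ grows by at least $\xi_i^2/(4m)$. Hence $\|\zeta\|^2\le4m$ throughout, and the final set satisfies $\|y_J\|\le3R$. For a given $M$, use $\zeta$ at the first moment when none of the first $M$ indices qualifies. ∎

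**Proposition 3.** *With probability at least $1-Ce^{-cn}$, for all $N\le m$ and $\rho\le r$,*
$$[y(x)]^2_{1,N}\lesssim n^d+NL_N^d\qquad(\|x\|\le1),\tag{9}$$
$$[y(x)]^2_{N_\rho,N}\lesssim(\rho/r)^{1/2}\sqrt{Dm}+NL_N^d\qquad(x\in\mathcal T_\rho).\tag{10}$$

*Proof.* In the CP model, $x\in\mathcal T_\rho$ has the form $\sum_{l\le r}\bigotimes_jU_ju_{jl}$ with $U_j\in\mathbb R^{n\times\rho}$. This uses $O(n\rho)$ parameters. Lemma 3 gives $y_M^{*2}\lesssim L_M^d$ for all $M\ge N_\rho$, and (10) follows from (1).

Next, fix at most $e^E$ tuples $U$ of $n\times\rho$ matrices of operator norm at most one. We claim that, with probability at least $1-Ce^{-E}$, for all these $U$, all $\|\gamma\|\le1$ and all $s,N$,
$$[y(\gamma\times U)]_{s,N}^2\lesssim\rho^d+s(E/s)^d+NL_N^d.\tag{11}$$
Again $s$ may be taken to be an integer. Put $v_i=\bigotimes_jU_j^Ta_{ji}$. By independence of the factors, (5) and Lemma 2, fewer than $s/2$ of these vectors have norm above $R$, where $R^2=C(\rho+E/s+L_s)^d$. Replace them by zero, and let $y'_i=\langle v_i,\gamma\rangle$.

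Take $\mathcal K$ to be the unit ball. By Lemma 2, for all $M\ge s/2$, $\zeta\in\mathcal Z_M$ and $U$, fewer than $M/2$ rows outside $\operatorname{supp}\zeta$ have
$$|\langle v_i,\gamma_\zeta\rangle|>Q_M:=C(E/M+L_M)^{d/2}.$$
The failure probabilities sum to $O(e^{-E})$ over $s$ and $M$.

Now apply Lemma 4. Either half of the top $M$ indices lie in $J$, or one of them lies outside $J$ and obeys the bound $Q_M$. Therefore
$$(y')_M^*\le(y'_J)^*_{\lceil M/2\rceil}+2Q_M+R/\sqrt m.$$
Square and sum over $N$ consecutive values of $M$, starting at $\lceil s/2\rceil$. This proves (11).

Taking $U_j=I$, $\rho=E=n$ and $s=1$ gives (9).

In the HOSVD model, write $x=\gamma\times U$ with orthonormal columns in each $U_j$. Expand $U_j=\sum_{t\ge0}2^{-t}U_{j,t}$, where each $U_{j,t}$ lies in a fixed $1/2$-net of the operator norm ball, of size at most $5^{n\rho}$. Apply (7) and (11), giving the term $(t_1,\dots,t_d)$ the trimming level $s\prod_j\frac1{2(1+t_j)^2}$. The series converges, so (11) holds on all of $\mathcal T_\rho$ with $E=Cn\rho$. Set $s=N_\rho$ and use (8). ∎

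### 4.2. Contracting the low-rank modes

The next lemma is the source of the exponent $\lfloor d/2\rfloor$. It says that contracting one mode can destroy the smallness of $\|w\|_j$ for essentially one other mode $j$, and that such a contraction barely increases the norm. Inequality (12) in its proof is a form of weak monotonicity from quantum information; compare [12].

**Lemma 5.** *Let $w$ have mode ranks at most $\rho$, and let $\mathcal P$ partition the modes outside $H$. Let $F$ be a set of $f$ modes that are singleton blocks of $\mathcal P$. Put $\omega=\max_{j\in F}\|w\|_j$ (zero if $f=0$) and $\lambda=\ln(e\rho)$. For $p\ge2$ and $1\le K\le p$,*
$$\big\|\,\|w[g_H]\|_{\mathcal P}\big\|_{L^p}\lesssim 1_{f\le h}\,p^{h/2}K^{-f/2}\|w\|+\big(K(p+\lambda)\big)^{h/2}\omega.$$

*Proof.* We may assume that all modes have dimension $\rho$. Suppose that an orthogonal projection $P$ on the modes $\{j,t\}$ satisfies $\operatorname{tr}_tP\preceq I/K$. We claim that, for every tensor $v$ and every $B$ disjoint from $\{j,t\}$,
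$$\|Pv\|_{B\cup\{t\}}\le K^{-1/2}\|v\|_B.\tag{12}$$
Write $Pv=\sum_lV_l\otimes W_l$, where the $V_l$ form an orthonormal basis of the range of $P$. View $V_l$ as a matrix with rows indexed by $j$, and $W_l$ as a matrix with rows indexed by $B$. Then
$$\sum_lV_lV_l^T=\operatorname{tr}_tP,\qquad\sum_lW_lW_l^T\preceq\Gamma_B(v).$$
The unfolding in (12) is $\sum_l(I\otimes W_l)(V_l^T\otimes I)$. The operator Cauchy–Schwarz inequality proves the claim.

We use induction on $h$. The case $h=0$ is immediate. Fix $t\in H$, start with $v=w$, and process the modes $j\in F$ in turn. Let $P$ be the spectral projection of $\Gamma_{\{j,t\}}(v)$ onto the eigenvalues above $K\omega^2$. Set $w_j=Pv$, and replace $v$ by $v-Pv$. Call the final remainder $w_0$.

At each step, both pieces have $\Gamma_{j'}\preceq\Gamma_{j'}(v)$ for every $j'\in F$. For $j'=j$, this holds because $P$ commutes with $\Gamma_{\{j,t\}}(v)$. Thus all pieces have $\|\cdot\|_{j'}\le\omega$, and their Frobenius norms are at most $\|w\|$. Also $\operatorname{tr}_tP\preceq\Gamma_j(v)/(K\omega^2)\preceq I/K$. Hence (12) gives
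$$\|w_j\|_t\le K^{-1/2}\|w\|,\qquad\|w_j\|_{\{j',t\}}\le\omega\quad(j'\in F\setminus\{j\}).$$
Just after step $j$, the remainder has $\|v\|_{\{j,t\}}\le\sqrt K\omega$. Subtracting the later pieces gives $\|w_0\|_{\{j,t\}}\le f\sqrt K\omega$.

By (5), the Frobenius norm of $w_0[g_t]$ has $L^p$ norm $\lesssim\sqrt p\,\|w\|$, and that of $w_j[g_t]$ has $L^p$ norm $\lesssim\sqrt{p/K}\,\|w\|$. By (6), the quantities $\|w_0[g_t]\|_{j'}$ for $j'\in F$, and $\|w_j[g_t]\|_{j'}$ for $j'\in F\setminus\{j\}$, have $L^p$ norm $\lesssim\sqrt{K(p+\lambda)}\,\omega$. Conditionally on $g_t$, apply the induction hypothesis to $w_0[g_t]$ with $F$, and to $w_j[g_t]$ with $F\setminus\{j\}$. ∎

We next bound such contractions uniformly. Part (a) uses Gaussian smoothing and the variational principle, as in [15, 22].

**Lemma 6.** *Fix a constant $c_*>0$ and a set $\emptyset\ne H\subsetneq[d]$. Let $L=L_s$, $1\le\ell\le\rho\le r$ and $n\ell\le sL$. With probability at least $1-Ce^{-n}$, for every $v\in\mathcal T_\rho$ with mode ranks at most $\ell$ on $H$, each bound below fails for fewer than $c_*s$ rows.*

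*(a) For a partition $\mathcal P$ of $H^c$ with $b$ blocks, and a fixed $p\asymp L$,*
$$\|v[a_H]\|_{\mathcal P}^2\lesssim\big\|\,\|v[g_H]\|_{\mathcal P}\big\|_{L^p}^2+\frac{(\ell+L)^h(\rho^{d-h-b+1}+L)}{sL}.$$

*(b) In the CP model, $\|v[a_H]\|^2\lesssim L^h$. If also $\|v\|_H^2\le2n/s$, then $\|v[a_H]\|^2\lesssim L^{h-1}+L^h\sqrt{n/s}$.*

*Proof.* (a) The norm $\|\cdot\|_{\mathcal P}$ is invariant under modewise isometries. So we may describe $v$ by a parameter $\vartheta=(\gamma,(U_j)_{j\in H})$, with $\gamma\in(\mathbb R^\ell)^{\otimes h}\otimes(\mathbb R^\rho)^{\otimes(d-h)}$ and $n\times\ell$ matrices $U_j$ with orthonormal columns.

For an arbitrary parameter $\vartheta$, let $f_\vartheta(a)$ be the partition norm of the corresponding contraction. Put $Q(\vartheta)=\|f_\vartheta\|_{L^p}$, and let $S(\vartheta)$ count the rows with $f_\vartheta(a_i)>eQ(\vartheta)$. For $p\ge2L$,
$$\mathbb Ee^{pS(\vartheta)/2}\le(1+e^{-p/2})^m\le e^s.$$
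Let $\pi$ be the centered Gaussian law on parameters with independent entries, of variance $1/(sL)$ in $\gamma$ and $1/n$ in the $U_j$. With probability at least $1-e^{-sL}$, we have $\int e^{pS/2}d\pi\le e^{2sL}$.

Let $\pi_v$ be $\pi$ shifted by the parameter of $v$. Its relative entropy with respect to $\pi$ is at most $(sL+hn\ell)/2$. The Donsker–Varadhan inequality therefore gives, for all $v$ at once,
$$\int S\,d\pi_v\le CsL/p.$$

Put $\bar Q=\int Q\,d\pi_v$. By multilinearity, $v$ is the average of the perturbed tensors over all sign changes of the $h+1$ perturbations. So, for every row, $f_\vartheta(a_i)\ge\|v[a_{i,H}]\|_{\mathcal P}$ with $\pi_v$-probability at least $2^{-d}$. By Markov's inequality, each row with $\|v[a_{i,H}]\|_{\mathcal P}>2^{d+1}e\bar Q$ contributes at least $2^{-d-1}$ to $\int S\,d\pi_v$. If $p$ is a large multiple of $L$, there are fewer than $c_*s$ such rows.

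It remains to bound $\bar Q$. The perturbed matrices $U_j$ are independent and have expected operator norm at most $3$. By (2) and comparison of Gaussian covariances,
$$\bar Q\lesssim\big\|\,\|v[g_H]\|_{\mathcal P}\big\|_{L^p}+(sL)^{-1/2}\big\|\,\|\Xi[g'_H]\|_{\mathcal P}\big\|_{L^p}.$$
Here $\Xi$ is a standard Gaussian core and the $g'_j$ are standard Gaussian vectors in $\mathbb R^\ell$. Given $g'$, the tensor $\Xi[g'_H]$ is $\prod_j\|g'_j\|$ times a standard Gaussian tensor. Every block has dimension at most $\rho^{d-h-b+1}$. A net on each block shows that the last $L^p$ norm is $\lesssim(\ell+p)^{h/2}(\rho^{d-h-b+1}+p)^{1/2}$.

(b) Let $X=v_{(H^c)}$ and $K=\lceil s/r\rceil$. Let $\Xi$ have $K$ rows and independent $N(0,1/K)$ entries. For each vector $z$, we have $\|\Xi z\|\ge\|z\|/10$ with probability at least $4/5$. Also $\mathbb E\|\Xi X\|\le1$, and Chevet's inequality gives $\mathbb E\|\Xi X\|_{op}\le\|X\|_{op}+K^{-1/2}$. Hence, for any set of rows, some $\Xi$ satisfies $\|\Xi Xa_H\|\ge\|Xa_H\|/10$ on half of them, together with
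$$\|\Xi X\|\le5,\qquad\|\Xi X\|_{op}\le5\big(\|v\|_H+\sqrt{n/s}\big).$$
All matrices $\Xi X$ have the form $\sum_{l\le r}z_l\otimes\bigotimes_{j\in H}U_ju_{jl}$, with $z_l\in\mathbb R^K$ and $U_j\in\mathbb R^{n\times\ell}$. This cone has $Kr+h\ell(n+r)\lesssim sL$ parameters. Apply Lemma 3 to the matrices $\Xi X/5$, with $E\asymp sL$, trimming level $c_*s/2$, and $\omega=1$ or $\omega=3\sqrt{n/s}$. ∎

### 4.3. Tensors with a flat mode

Let $\mathcal W_\rho$ be the set of $w\in\mathcal T_\rho$ with $\|w\|_j^2\le2/\rho$ for some mode $j$.

**Proposition 4.** *Let $\rho\le r$, and let $1\le s<N_\rho$ be an integer. Put $\theta=n\rho/s$ and $\Lambda=(\rho/r)^{1/2}\Psi(s)/s$. There are deterministic sets $G_w$, $w\in\mathcal W_\rho$, with the following properties.*

*(i) With probability at least $1-Ce^{-n}$, for every $w$, fewer than $s/3$ rows lie outside $G_w$.*

*(ii) For every $w$ and $p\ge2$,*
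$$\|\langle a,w\rangle1_{G_w}(a)\|_{L^p}^2\lesssim\Lambda\big(p/\theta+(p/\theta)^d\big).$$

*Proof.* Write $L=L_s<\theta$, $\tau=\tau_s$, $\lambda=\ln(e\rho)$ and $\beta=1+\lambda/L$. For every constant $C$, the quantities
$$\theta^qL^{d-2q},\qquad L^C,\qquad\beta^C\frac\rho r\cdot\frac{\tau^d}r,\qquad\frac{\beta^C\theta^d}\rho,\qquad\frac{(\beta L)^C\theta^{d-1}}\rho\tag{13}$$
are $O(\Lambda)$. Indeed:

- The first two follow from the definition of $\Psi$ and (1).
- For the third, note that $L\ge\ln(e\tau)$. If $\tau\ge r^{1/(2d)}$, then $\beta\lesssim1$. Otherwise $\beta^C\tau^d/r\lesssim1$.
- The fourth is at most the third, since $\theta^d/\rho=(\rho/r)^{d-1}\tau^d/r$.
- The fifth follows from $L^C\theta^{d-1}\le\theta^d+L^{Cd}$ and $\beta^C\lesssim\rho$.

In the HOSVD model we also have $(\rho+\theta)^d/s\lesssim\Lambda$.

Assume that $\|w\|_1^2\le2/\rho$. Put $\ell=\lfloor sL/n\rfloor<\rho$ and $\nu=1/(\ell+1)$. Then
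$$1/\rho\le\nu\le\theta/(\rho L).$$
For each $j\ne1$, we will choose an orthogonal projection $P_j$ of rank $\ell$. Write $w=\sum_{H\not\ni1}w_H$, where $w_H$ is obtained by applying $P_j$ for $j\in H$ and $I-P_j$ for $j\notin H\cup\{1\}$. If $\ell=0$, only $w_\emptyset$ is present.

We will take $G_w=\bigcap_HG_H$, where $G_H$ depends only on the factors of $a$ in $H$. Conditioning on these factors and using (3) gives
$$\|\langle a,w\rangle1_{G_w}\|_{L^p}^2\lesssim\sum_H\sum_{\mathcal P}p^{b}\,\big\|\,\|w_H[a_H]\|_{\mathcal P}1_{G_H}\big\|_{L^p}^2,\tag{14}$$
where $\mathcal P$ partitions $H^c$ and $b=|\mathcal P|$. We bound each summand by a nonnegative combination of $p,\dots,p^d$. For (ii), it then suffices to show that this bound is $O(\Lambda)$ at $p=\theta$.

**The HOSVD model, including $d=2$.** Let $P_j$ project onto the top $\ell$ left singular vectors of $w_{(j)}$. Then $\|w_H\|_j^2\le2\nu$ for every $j\notin H$. Let $f$ be the number of singleton blocks of $\mathcal P$, so that $2b\le d-h+f$.

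First let $H=\emptyset$. If $f=0$, the summand is at most $\theta^q$. If $b=d$, it is at most $2\theta^d/\rho$. Otherwise it is at most $2\theta^{d-1}\nu\le2\theta^d/\rho$.

For $H\ne\emptyset$, let $G_H$ be the set where the bounds of Lemma 6(a) hold for $w_H$. With a small $c_*$, this gives (i). Since $\theta(\ell+L)/L\le\rho+\theta$, the last term in Lemma 6(a) contributes
$$\theta^b\,\frac{(\ell+L)^h(\rho^{d-h-b+1}+L)}{sL}\lesssim\frac{(\rho+\theta)^d}s.$$
The other term is a moment of order comparable to $L$. There are three cases.

- If $f>h$, Lemma 5 with $K=1$ gives a contribution $\lesssim\theta^b(\beta L)^h\nu$. For $b=d-1$ we have $h=1$, and this is at most $\beta\theta^d/\rho$. For $b\le d-2$, it is bounded by the last quantity in (13).
- If $f\le h$ and $d\ge3$, then $b\le q\le d-2$ and $h-f\le d-2b$. Lemma 5 with $K\asymp L$ gives $\theta^bL^{d-2b}+\theta^b(\beta L^2)^h\nu$. The first term is at most $L^d+\theta^qL^{d-2q}$. The second is bounded by the last quantity in (13).
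- If $d=2$, then $h=b=1$, and (5) gives $\theta(1+L/\rho)\le\theta+\theta^2/\rho$.

**The CP model with $d\ge3$.** Here we use that every unfolding has rank at most $r$. Let $j\in B\subseteq[d]\setminus\{1\}$ and $B'=[d]\setminus(B\cup\{1\})$. Let $\Pi$ project onto the column space of $w_{(\{j\}\cup B')}$, so that $\operatorname{tr}\Pi\le r$.

The matrix $\Gamma_{[d]\setminus\{1\}}(w)$ has norm at most $2/\rho$, and its range lies in that of $\Pi\otimes I_{B\setminus\{j\}}$. It is therefore at most $(2/\rho)\Pi\otimes I$. Tracing out $B'$ yields
$$\Gamma_B(w)\preceq\sigma_{j,B}\otimes I_{B\setminus\{j\}},\qquad\sigma_{j,B}=(2/\rho)\operatorname{tr}_{B'}\Pi.$$
The sum $\sum_B\sigma_{j,B}$ has trace at most $2^dr/\rho$. Let $P_j$ project onto its top $\ell$ eigenvectors. Then
$$\|w_H\|_B^2\le\nu':=2^d(r/\rho)\nu\quad\text{whenever both }B\text{ and }B^c\text{ meet }H^c.\tag{15}$$
Indeed, one of $B$ and $B^c$ omits mode $1$ and contains a mode to which $I-P_j$ was applied.

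Suppose $b\ge2$. Drop the indicator in (14), and apply (2) and (4). Fix a block $B\in\mathcal P$. The supremum indexed by $J$ in (4) is at most $\|w_H[g_{H\setminus J}]\|_B$. By (15) and repeated use of (6), its expectation is $\lesssim(\lambda^{h-|J|}\nu')^{1/2}$. When $J=H$ and $b+h=d$, we use instead the bound $\|w_H\|_1\le\sqrt{2/\rho}$. So the summand is
$$\lesssim p^d/\rho+\lambda p^2(p+\lambda)^{d-3}\nu'.$$
At $p=\theta$, this is $\lesssim\beta^d(r/\rho)\theta^d/\rho=\beta^d(\rho/r)^{d-2}\tau^d/r$. It is $O(\Lambda)$ by (13), since $d\ge3$.

Suppose $b=1$. For $H\ne\emptyset$, define $G_H$ by the bounds of Lemma 6(b), which gives (i). If $h\le d-2$, the summand is $\lesssim\theta L^{d-2}$. If $h=d-1$, then $\|w_H\|_H^2\le2/\rho\le2n/s$. Since $n/s=\theta/\rho$, the summand is
$$\lesssim\theta L^{d-2}+L^{d-1}\sqrt{\theta^3/\rho}\le\theta L^{d-2}+L^{2d}+\theta^d/\rho.$$
These terms are covered by (13). ∎

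**Proposition 5.** *For each $\rho\le r$ and $u\ge1$, there is a deterministic $e^{-u}$-dense subset $\mathcal W_{\rho,u}$ of $\mathcal W_\rho$ with the following property. On the events of Propositions 3 and 4, and outside an event of probability $Cnr\,e^{-un}$,*
$$[y(w)]_{s,N_\rho}^2\lesssim u^d(\rho/r)^{1/2}\Psi(s)\qquad(w\in\mathcal W_{\rho,u},\ 0<s\le m).$$

*Proof.* By (8) and (10), only integers $s<N_\rho$ need attention. Fix one, and keep the notation of Proposition 4.

Consider a fixed family of $e^{O(un\rho)}$ tensors in $\mathcal W_\rho$. For a constant $K\ge1$ to be chosen, put $\sigma=C(Ku)^{d-1}\Lambda/\theta$ and
$$W_i=\min\{y_i(w)^21_{G_w}(a_i)/\sigma,\ Ku\theta\}.$$
Proposition 4(ii) gives $\mathbb P(W_i>p)\le e^{-p}$ for $p\ge2$. Hence $\mathbb Ee^{W_i/2}\le4$.

There are at most $e^{2n\rho}$ sets $I$ of $N_\rho$ rows. By Chernoff's bound, with probability at least $1-e^{-un\rho}$, all these sets and all tensors in the family satisfy $\sum_{i\in I}W_i\le C_1un\rho$. The constant $C_1$ does not depend on $K$. Choose $K=4C_1$. Since $n\rho=s\theta$, fewer than $s/3$ rows can then have $W_i=Ku\theta$. Removing these rows and those outside $G_w$, we obtain
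$$[y(w)]_{2s/3,N_\rho}^2\le C_1\sigma un\rho\lesssim u^ds\Lambda.\tag{16}$$
As in Lemma 2, each $w$ may be determined by a fixed set of rows, provided those coordinates of $y(w)$ are omitted.

In the CP model, apply (16) to the net from Lemma 1.

In the HOSVD model, let $\mathcal K_j$ be the convex set of cores with $\|\gamma\|\le1$ and $\|\gamma\|_j^2\le2/\rho$. Let $\mathcal W_{\rho,u}$ consist of all $\gamma\times U$, where $\gamma\in\bigcup_j\mathcal K_j$ and each factor lies in an $(e^{-u}/d)$-net of the operator norm ball. There are $e^{O(un\rho)}$ tuples $U$.

As in Proposition 3, fewer than $s/3$ of the vectors $v_i=\bigotimes_jU_j^Ta_{ji}$ have norm above $R$, where $R^2=C(\rho+u\theta)^d\lesssim u^ds\Lambda$. Replace them by zero. Apply Lemma 4 with the appropriate $\mathcal K_j$ and with $M=\min\{m,2N_\rho\}$. For some $\zeta\in\mathcal Z_M$,
$$[y(\gamma\times U)]_{s,N_\rho}\le4R+2\big[y(\gamma_\zeta\times U)\,1_{(\operatorname{supp}\zeta)^c}\big]_{2s/3,N_\rho}.$$
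The tensors $\gamma_\zeta\times U$ lie in $\mathcal W_\rho$. There are $e^{O(un\rho)}$ of them, and each is determined by the rows in $\operatorname{supp}\zeta$. Thus (16) completes the proof. ∎

### 4.4. Proof of Theorem 3

The bound with $n^d$ follows from (9). Let $\Phi$ be the least number such that
$$[y(x)]^2_{s,N}\le\Phi^2\big(\Psi(s)+NL_N^d\big)\quad\text{for all }x\in\mathcal T,\ s\le m,\ N\le m.$$
By adding independent coordinates and rows, extend the measurements to a system with parameters $(2n,2r,2^dm)$. Let $\Phi'$ be the corresponding number for that system. Adding rows only increases $[y]_{s,N}$, and $\Psi(s)+NL_N^d$ changes by at most a constant factor.

Put $\rho_j=\lfloor r/2^j\rfloor$ and fix a constant $u_0\ge1$. With probability at least $1-Ce^{-cn}$, Propositions 3 and 4 hold for all their parameters, and Proposition 5 holds for all pairs $(\rho_j,u_0+j)$ with $\rho_j\ge1$. We work on this event.

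Given $x\in\mathcal T$, let $x_j$ be its projection, in every mode, onto the top $\rho_j$ left singular vectors of the corresponding unfolding of $x$. Then $x_0=x$, and $x_j=0$ once $\rho_j=0$. Change one projection at a time to write $x_j-x_{j+1}=\sum_{t\le d}w_{jt}$. Each $w_{jt}$ lies in $\mathcal W_{\rho_j}$, because
$$\|w_{jt}\|_t^2\le\frac1{\rho_{j+1}+1}\le\frac2{\rho_j}.$$

Let $s_j=s/(j+1)$. By (7),
$$[y(x_j)]_{s_j,N_{\rho_j}}\le[y(x_{j+1})]_{s_{j+1},N_{\rho_{j+1}}}+[y(x_{j+1})]_{N_{\rho_{j+1}},N_{\rho_j}}+\sum_t[y(w_{jt})]_{(s_j-s_{j+1})/d,\,N_{\rho_j}},$$
where the first two terms are absent if $\rho_{j+1}=0$. By (8) and (10), the middle term is $\lesssim2^{-j/4}\sqrt{\Psi(s)}$.

Write each $w_{jt}$ as an element of $\mathcal W_{\rho_j,u_0+j}$ plus a remainder. The remainder has rank at most $2r$ and norm at most $e^{-u_0-j}$. Give each part half of the trimming level. Bound the first part by Proposition 5 and the second by the definition of $\Phi'$. Summing over $j$ gives
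$$[y(x)]_{s,N_r}\lesssim\sqrt{\Psi(s)}\sum_{j\ge0}(j+2)^d\Big((u_0+j)^{d/2}2^{-j/4}+e^{-u_0-j}\Phi'\Big).$$
Also $[y(x)]_{s,N}\le[y(x)]_{s,N_r}+[y(x)]_{N_r,N}$, and (10) bounds the last term. For a sufficiently large $u_0$, we conclude that
$$\Phi\le C+2^{-d}\Phi'.$$

Apply this to the systems with parameters $(2^in,2^ir,2^{di}m)$, $i\ge0$. The failure probabilities sum to at most $Ce^{-cn}$. By (9), the $i$-th number satisfies $\Phi_i\lesssim(2^in)^{d/2}$. Hence $2^{-di}\Phi_i\to0$, and iterating the inequality gives $\Phi\le2C$. ∎

## 5. Conclusions and Future Directions

For fixed tensor order, the distortion of trimmed face-splitting measurements has four sources. They are sampling error, the energy removed by trimming, sums of rank-one tensors aligned with groups of rows, and products of matrices aligned with many rows. For Gaussian entries, each can dominate, and together they determine the distortion up to a constant.

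Several questions remain. We have not tracked the dependence on $d$ in Theorem 2. For CP ranks above $n$, only Proposition 2 applies. The logarithmic factors are shown to be necessary only for Gaussian entries. Finally, Theorem 2 at rank $2r$ controls the trimmed residual norm in the analysis of the TrimTIHT algorithm in [17]. It does not control the second, gradient-dependent quantity in that analysis, so it does not by itself prove that the algorithm converges.
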